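# The Power of Pooling for Contrastive Feature Learning: A Distribution-Free Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning with random masking is well understood when the encoder is linear and the data consist of a low-rank signal and independent noise. We prove that versions of both assumptions follow from the success of the method, for every data distribution. Suppose that an arbitrary encoder with $K$ output values captures all but $\varepsilon$ nats of the information shared by two random halves of the input. Consider views that each keep a fraction $p<1/2$ of the tokens.

(i) A single linear layer on token indicators, followed by thresholds, captures all but $2\varepsilon/(1-2p)+\delta$ nats of the information they share. Its width is polynomial in $K$, $1/\delta$ and $1/(1-2p)$, and is independent of the input length.

(ii) A view is close in total variation to independent noise conditioned on the output of such a layer.

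(iii) The features can be learned from a number of samples linear in the input length, whereas a fixed mask can require exponentially many.

We also treat labeled data, and show that polynomial width and the restriction $p<1/2$ are necessary.

## 1. Introduction

Contrastive learning trains an encoder to recognize two views of the same sample. A simple way to produce the views is to split the coordinates at random. Ji et al. (2023) explained why this works for a linear encoder in the spiked covariance model. Independent noise is not shared by the views, so the encoder discards it and recovers the signal from a number of samples proportional to the dimension. An ordinary autoencoder keeps the noise.

Their explanation assumes both the form of the encoder and the form of the data. General theories avoid these assumptions, but bound the error by the approximation error and complexity of an unspecified function class. They leave open how complicated a successful encoder must be. *When masked contrastive learning succeeds on arbitrary data, what does it compute, and why can that be learned in high dimension?*

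We answer with an inverse theorem. If any encoder with a small output nearly solves the masked task, then its job can be done by embedding each token separately, adding the embeddings, and thresholding. No interaction between tokens is needed before the sum. The data are then forced to follow a nonlinear version of the spiked model, and linearly many samples suffice.

The randomness of the mask is what creates this structure. For a fixed split of the coordinates, one bit can solve the task and still take exponentially many samples to learn.

### 1.1 Related Works

Ji et al. (2023) and Wen and Li (2021) analyze masked contrastive learning in specified generative models. Medina Moreira et al. (2026) do so for masked autoencoders. Our results go in the converse direction, from success of the task to a model.

Arora et al. (2019), Lee et al. (2021), Tosh et al. (2021) and HaoChen et al. (2021) derive downstream guarantees from conditional independence, redundancy or spectral conditions. Saunshi et al. (2022) show that such analyses can be vacuous unless the function class is taken into account. Closest to our setting are Oko et al. (2025) and Lin and Mei (2025), whose notion of approximate sufficiency we use. Their general bounds contain the approximation error and covering number of a chosen class. We exhibit one class, of complexity linear in the input length, that works for every distribution on which an encoder with a small output succeeds.

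Eldan (2018) and Austin (2020) decompose distributions of low complexity into mixtures of near-product measures. Closeness there is measured in normalized Hamming transport distance, which does not detect features carrying a bounded number of nats. The Darmois–Koopman–Pitman theorem (Koopman, 1936) derives additivity from exact sufficiency, for independent samples from regular families. Our theorem is approximate and assumes neither independence nor regularity. In spirit it resembles the reduction of streaming algorithms to linear sketches (Li et al., 2014).

Sum pooling is the basis of Deep Sets (Zaheer et al., 2017). Brendel and Bethge (2019) and Chen et al. (2023) report its empirical strength.

Our proof uses several known ideas:

- pinning (Montanari, 2008; Raghavendra and Tan, 2012), in the block form used for parallel sampling (Anari et al., 2024; Chen et al., 2025);
- random codebooks and landmarks (Wyner, 1975; Tosh et al., 2021);
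- reverse information projection (Li, 1999);
- information increments (Tao, 2006).

### 1.2 Outline

Section 2 defines the encoders, the views and our assumption. Section 3 compares pooled encoders with arbitrary ones. Section 4 adds labels, and Section 5 discusses limitations. All proofs are in the appendices.

### 1.3 Notations

We write $[d]=\{1,\dots,d\}$ and $x_A=(x_j)_{j\in A}$. Logarithms are natural, and $C,c$ denote positive universal constants. Entropy and mutual information are $H$ and $I$, and
$$\mathrm{TC}(x_E\mid V)=\sum_{j\in E}H(x_j\mid V)-H(x_E\mid V).$$
Masks are independent of the data. **Information quantities are computed with the masks fixed**, and an outer $\mathbb E$ averages over masks.

## 2. Setup

The input is $x=(x_1,\dots,x_d)$, where token $x_j$ lies in a finite alphabet $\Omega_j$. Put $d_\Omega=\sum_j|\Omega_j|$. Only our sample bound depends on the alphabet sizes.

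### 2.1 Pooled Representation Settings

An *encoder* is any function of a set $A$ and the tokens $x_A$.

**Definition 1 (Pooled Encoder).** A pooled encoder of width $m$ has the form
$$S(x_A)=\Big(\mathbb I\Big\{\sum_{j\in A}\phi_{ij}(x_j)\ge\theta_i\Big\}\Big)_{i\in[m]}\in\{0,1\}^m,$$
where the functions $\phi_{ij}:\Omega_j\to\mathbb R$ and the thresholds $\theta_i$ do not depend on $A$.

On one-hot tokens, this is the linear representation of Ji et al. (2023) followed by thresholds. The thresholds make the restriction meaningful, since one real sum of unlimited precision could encode the whole view.

### 2.2 Generation of Positive and Negative Pairs

**Definition 2 (Random Masking at Rate $p$).** For $0<p\le 1/2$, each coordinate independently goes to $A$ with probability $p$, goes to $B$ with probability $p$, and is otherwise discarded. The pair $(x_A,x_B)$ is positive. For an independent sample $x'$, the pair $(x_A,x'_B)$ is negative.

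The case $p=1/2$ is the augmentation of Ji et al. (2023). In that case we write the masks as $(M,M^c)$.

**Definition 3 (Sufficiency Gap).** For an encoder $F$, let
$$\mathrm{gap}_p(F)=\mathbb E\,I(x_A;x_B\mid F(x_A))=\mathbb E\big[I(x_A;x_B)-I(F(x_A);x_B)\big].$$

This is the shared information that $F$ loses. It corresponds to the best possible head on top of $F$, which may depend on the masks.

### 2.3 Data Generating Process

The distribution of $x$ is arbitrary, subject to one condition.

**Assumption 4 (Compressible Halves).** There are an integer $K\ge2$ and, for each $M\subseteq[d]$, a $[K]$-valued variable $Y_M$ jointly distributed with $x$, such that
$$\mathbb E\,I(x_M;x_{M^c}\mid Y_M)\le\varepsilon .$$

The assumption holds whenever a $K$-valued encoder has $\mathrm{gap}_{1/2}(F)\le\varepsilon$: take $Y_M=F(x_M)$. The encoder may be arbitrarily complicated, and its behavior on different masks may be unrelated. No latent variable common to all masks is assumed.

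## 3. Comparison of Pooled Encoders and Arbitrary Encoders

### 3.1 Contrastive Loss and Conditional Independence

Assumption 4 also follows from success on the usual loss. Let $f$ take values in the unit sphere of $\mathbb R^k$, and let $\beta>0$ be the inverse temperature. The InfoNCE objective (van den Oord et al., 2018) with infinitely many negatives is
$$\mathcal J(f)=\mathbb E\Big[\beta\langle f(x_M),f(x_{M^c})\rangle-\log\mathbb E_{x'}e^{\beta\langle f(x_M),f(x'_{M^c})\rangle}\Big].$$
Its excess loss, relative to the best unrestricted similarity score, is $\mathcal E(f)=\mathbb E\,I(x_M;x_{M^c})-\mathcal J(f)$.

**Proposition 5.** For every $f$ and $\delta>0$, Assumption 4 holds with
$$\varepsilon=\mathcal E(f)+\delta,\qquad K=\min\big\{2^{\lceil\beta^2/\delta\rceil},\ \lceil(1+4\beta/\delta)^k\rceil\big\}.$$

See Appendix A.1.

### 3.2 Feature Recovery from Arbitrary Data

**Theorem 6 (Universality of Pooling).** Under Assumption 4, for every $p\in(0,1/2)$ and $\delta\in(0,1)$ there is a pooled encoder $S$ of width
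$$m\le\Big(\frac{K}{(1-2p)\,\delta}\Big)^{C}\qquad\text{such that}\qquad \mathrm{gap}_p(S)\le\frac{2\varepsilon}{1-2p}+\delta .$$
The same holds for tokens in arbitrary standard Borel spaces.

Neither bound involves $d$, and the factor multiplying $\varepsilon$ does not involve $K$. Combining the theorem with Proposition 5 gives the following.

**Corollary 7.** For every data distribution and every unit-norm encoder $f$, of any architecture and dimension, there is a pooled encoder with
$$\mathrm{gap}_p(S)\le\frac{2\mathcal E(f)+3\delta}{1-2p}$$
and width at most $e^{C\beta^2/\delta}\big(2/((1-2p)\delta)\big)^C$.

The proof of Theorem 6, in Appendix A.2, splits a view into small random blocks. Given the other view and some discarded tokens, each block is close to one of $K$ product measures. Likelihood ratios between product measures are computed by sums, which is where pooling comes from. Because the mask is random, the chain rule charges each block only its share of $\varepsilon$, so the errors do not grow with the number of blocks.

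Theorem 6 uses slightly smaller views than Assumption 4. If the data contain some dropout noise, we can compare both encoders on exactly the same task.

**Theorem 8 (Complementary Masks).** Let $x$ be obtained from an arbitrary $x^\circ$ by independently replacing each token with a new symbol $*$ with probability $\kappa\in(0,1/2]$. Suppose a $K$-valued encoder, $K\ge2$, has $\mathrm{gap}_{1/2}(F)\le\varepsilon\in(0,1/2]$. Then a pooled encoder of width $(K/(\varepsilon\kappa))^C$ has
$$\mathrm{gap}_{1/2}(S)\le13\sqrt{\varepsilon\log K/\kappa}.$$

See Appendix A.3.

### 3.3 Recovery of a Spiked Model

Consider the spiked model $x=U^\star z+\xi$ with Gaussian noise of diagonal covariance $\Sigma$. Given the sums $U^{\star\top}\Sigma^{-1}x$, the data have the law of pure noise conditioned on those sums. A piecewise version of this property holds in general.

**Theorem 9 (Structure of the Data).** In the setting of Theorem 6 with finite alphabets, for each $A$ there is a distribution
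$$Q_A(a)=\Psi_A\big(S_A(a)\big)\prod_{j\in A}q_{A,j}\big(a_j;S_A(a)\big)$$
such that
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x_A),Q_A\big)\le2\sqrt{\frac{2\varepsilon}{1-2p}+\delta}.$$
Here $S_A$ is a pooled encoder obeying the width bound of Theorem 6, $\Psi_A\ge0$, and each $q_{A,j}(\cdot\,;s)$ is a distribution on $\Omega_j$.

Under $Q_A$, once $S_A$ is known, what remains is independent noise conditioned on the value of $S_A$. See Appendix A.4.

### 3.4 Sample Complexity

Given $n$ independent samples, let $\hat S$ maximize $\mathbb E\,\hat I(S(x_A);S(x_B))$ over pooled encoders of width $m$. Here $\hat I$ is mutual information under the empirical distribution. It equals the full-batch InfoNCE objective, optimized over similarity scores on the two codes.

**Theorem 10 (Linear Sample Complexity).** Under Assumption 4, let $m$ be the width in Theorem 6. If
$$n\ge Cm^2\delta^{-4}\big(m\,d_\Omega\log(2m)+4^m\big),$$
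then the expectation of $\mathrm{gap}_p(\hat S)$ is at most $4\varepsilon/(1-2p)+3\delta$.

For bounded alphabets and fixed $K,p,\delta$, this is $n=O(d)$. That is the dependence on dimension found by Ji et al. (2023) for linear encoders on spiked data, now with both assumptions removed. See Appendix A.5.

### 3.5 Lower Bounds

**Proposition 11 (Necessity of the Conditions).**

1. *Polynomial width is necessary.* For large $K$, there is a distribution satisfying Assumption 4 with $\varepsilon=0$ on which every pooled encoder of width at most $c\sqrt{K/\log K}$ has $\mathrm{gap}_{1/4}\ge\frac12\log K$.

2. *Theorem 6 fails at $p=1/2$.* There are distributions on which a one-bit encoder has $\mathrm{gap}_{1/2}=0$, while all pooled encoders of width $o(\sqrt d)$ have $\mathrm{gap}_{1/2}\to\log2$.

3. *The mask must be random.* Fix one half $M$ of the coordinates. Let $A$ and $B$ keep each element of $M$ and $M^c$, respectively, with probability $1/2$. There is a random distribution under which $x_M$ and $x_{M^c}$ are independent given one bit, with the following property. If $n+2^m=o(2^{d/10})$, every $m$-bit encoder learned from $n$ samples has expected gap tending to $\log 2$ on these views. So does the best pooled encoder of width $m$, even when the distribution is known.

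See Appendix A.6.

## 4. The Impact of Labeled Data

Let $y$ be a finite-valued label. The quantity $I(x_A;y\mid S(x_A))$ is the excess log-loss of the best predictor of $y$ from $S(x_A)$, relative to the best predictor from $x_A$. The redundancy argument of Sridharan and Kakade (2008) bounds it as follows.

**Corollary 12 (Downstream Tasks).** The encoder of Theorem 6 satisfies, for all labels $y$ simultaneously,
$$\mathbb E\,I(x_A;y\mid S(x_A))\le\frac{2\varepsilon}{1-2p}+\delta+\mathbb E\,I(x_A;y\mid x_B).$$

The last term is small when one view already tells what both tell about $y$. If the masked task can be solved within each class, this condition can be dropped.

**Theorem 13 (Supervised Setting).** Suppose $y$ takes $L$ values and $\mathbb E\,I(x_M;x_{M^c}\mid Y_M,y)\le\varepsilon$ for some $[K]$-valued variables $Y_M$, $K\ge2$. For $p\in(0,1/2)$ and $\delta\in(0,1)$, there is a pooled encoder of width $\big(KL/((1-2p)\delta)\big)^C$ with
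$$\mathbb E\,I(x_A;x_B,y\mid S(x_A))\le\frac{2\varepsilon}{1-2p}+\delta .$$

This encoder is nearly sufficient for $y$, and it also obeys the bound of Corollary 12 for every other label. At this width, fitting the source label therefore need not cause the loss of transfer discussed by Ji et al. (2023). Appendix B proves both statements.

## 5. Conclusion

Random masking ties the success of contrastive learning to a simple representation. Whenever the shared information can be compressed, sums over tokens nearly suffice and can be learned from linearly many samples.

Three limitations remain. First, the results are statistical, and we give no efficient algorithm for $\hat S$. Second, the head is unrestricted, which costs the term $4^m$ in Theorem 10. Third, $\varepsilon$ counts all unexplained shared information, including local texture. For images, the results are thus more plausible for separated patches than for adjacent pixels. Polynomial-size heads and an extension to strong local dependence are open.

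## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Proposition 5

Write $u=f(x_M)$, $v=f(x_{M^c})$ and $v'=f(x'_{M^c})$. For any finite-valued function $\hat u$ of $u$, the Donsker–Varadhan inequality gives
$$I(\hat u;x_{M^c})\ge\mathbb E\big[\beta\langle\hat u,v\rangle-\log\mathbb E_{v'}e^{\beta\langle\hat u,v'\rangle}\big].$$
It suffices to make the right side at least $\mathcal J(f)-\delta$ on average over $M$. Rounding $u$ to a $\delta/(2\beta)$-net does this with at most $(1+4\beta/\delta)^k$ values.

For the other bound we use random signs, as in Charikar (2002). Let $s=\lceil\beta^2/\delta\rceil$, take independent standard Gaussian vectors $G_i$, and put
$$\hat u=\frac{\sqrt{\pi/2}}{s}\sum_{i\le s}\operatorname{sign}(\langle G_i,u\rangle)\,G_i .$$
For fixed $G_i$ this takes at most $2^s$ values.

Let $t=\langle u,v\rangle$. The variable $\operatorname{sign}(\langle G_i,u\rangle)\langle G_i,v\rangle$ has the law of $t|Z|+\sqrt{1-t^2}Z'$, a $1$-Lipschitz function of two independent standard Gaussians. Hence $\mathbb E_G\langle\hat u,v\rangle=t$, and Gaussian concentration gives $\mathbb E_Ge^{\beta\langle\hat u,v\rangle}\le e^{\beta t+\pi\beta^2/(4s)}$. By Jensen's inequality, the average over $G$ of the right side above is at least $\mathcal J(f)-\delta$. Some choice of $G$ attains this. ∎

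### A.2 Proof of Theorem 6

We prove a version that includes labels. Theorem 6 is the case of constant $y$.

**Theorem A.1 (Generalized Version of Theorem 6).** Suppose Assumption 4 holds and $y$ is a function of $Y_M$ for every $M$. Then a pooled encoder $U$ of width $(K/((1-2p)\delta))^C$ satisfies
$$\mathbb E\,I(x_A;x_B,y\mid U(x_A))\le\frac{2\varepsilon}{1-2p}+\delta .$$

*Proof.* Finite alphabets suffice. For standard Borel tokens, the finitely many quantities $I(x_A;x_B,y)$ are finite by Assumption 4. A fine enough quantization of each token changes all of them by at most $\delta/2$ (Austin, 2020, Proposition 3.4). It also preserves Assumption 4, so we can apply the finite case with $\delta/2$.

Put $\gamma=1-2p$ and $\ell=\log K$. We have $\mathbb E\,I(x_M;x_{M^c},y)\le\ell+\varepsilon$. If $\varepsilon\ge\ell$, a constant encoder works, so assume $\varepsilon<\ell$.

Let $D$ contain each coordinate independently with a common probability. By the concavity in Lemma C.1, $\mathbb E\,I(x_D;x_{D^c})$ is largest when that probability is $1/2$. Therefore
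$$\mathbb E\,I(x_D;x_{D^c},Y)\le3\ell\tag{1}$$
for any variable $Y$ with at most $K$ values, even one that depends on the masks.

Set
$$\alpha=\frac{\delta}{13},\qquad T=\Big\lceil\frac{384\,\ell}{\gamma^2\alpha}\Big\rceil,\qquad\eta=\frac1T,\qquad\Lambda=\frac K\alpha,\qquad N=\lceil60\Lambda^{12}\rceil .$$
Note that $\eta\le\gamma/16$.

**Step 1. Approximate small blocks by product measures.**

Assign each coordinate independently and uniformly to one of the blocks $C_1,\dots,C_T$. Give it also an independent uniform time $\tau_j\in[0,1]$. For $t$ in the interval $\mathcal T=[p+\gamma/8,\ 1/2-\gamma/8]$, which has length $\gamma/4$, define
$$A=\{j:\tau_j<p\},\qquad B=\{j:\tau_j>1-p\},\qquad W=\{j:\tau_j>1-t\},$$
$$M_0=\{j:\tau_j<1/2\},\qquad M_b=\{j\notin C_b:\tau_j<1/(2-2\eta)\}\quad(b\in[T]).$$
Write $A_b=A\cap C_b$ and $A_{-b}=A\setminus C_b$, and likewise for $W$. Each of $M_0,\dots,M_T$ is a uniformly random subset of $[d]$. Moreover,
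$$B\subseteq W,\qquad A\subseteq M_0,\qquad W\subseteq M_0^c,\qquad A_{-b}\subseteq M_b,\qquad A_b\cup W\subseteq M_b^c .$$
Put $Y_b=Y_{M_b}$ and $w=(x_W,y)$.

For $z\in[K]$ and a value $w'=(x'_W,y')$, let $Q_{b,z,w'}$ be the product measure on $C_b$ whose $j$-th marginal is
$$\Big(1-\frac\alpha d\Big)\,P\big(x_j=\cdot\mid Y_b=z,\ x_{W_{-b}}=x'_{W_{-b}}\big)+\frac{\alpha}{d|\Omega_j|}.$$
Undefined conditional laws are replaced by uniform ones. With the masks fixed, define
$$e_b=\mathbb E_x\log\frac{P(x_{A_b}\mid x_{A_{-b}},x_W,Y_b)}{Q_{b,Y_b,w}(x_{A_b})},$$
where $\mathbb E_x$ averages over $x$ and $Y_b$. Mixing with the uniform laws costs at most $2\alpha$ over all coordinates. Expanding entropies and using $A_{-b}\subseteq M_b$ gives
$$\sum_be_b\le2\alpha+\sum_b\Big[I(x_{A_b};x_{M_b}\mid Y_b,x_W)+\mathrm{TC}(x_{A_b\cup W_b}\mid Y_b,x_{W_{-b}})\Big].\tag2$$

We average both terms over the masks and over uniform $t\in\mathcal T$. Let $D_s$ keep each element of $M^c$ with probability $2s$, and put
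$$\psi(s)=\mathbb E\,I(x_M;x_{D_s}\mid Y_M),\qquad h(s)=\mathbb E\,H(x_{D_s}\mid Y_M).$$

By the chain rule, the first term has mean $\psi(t+p\eta)-\psi(t)$. The function $\psi$ is nondecreasing with values in $[0,\varepsilon]$. So the integral of this mean over $\mathcal T$ is at most $p\eta\varepsilon$.

By Lemma C.1, the second term has mean at most $\eta\,(h'(t-\eta)-h'(t+\eta))$. With $\sigma=\gamma/16$, its integral over $\mathcal T$ is at most $2\eta^2(h'(\sigma)-h'(\frac12-\sigma))$. Concavity and (1) give
$$\sigma\big(h'(\sigma)-h'(\tfrac12-\sigma)\big)\le h(\sigma)+h(\tfrac12-\sigma)-h(\tfrac12)=\mathbb E\,I(x_{D_\sigma};x_{M^c\setminus D_\sigma}\mid Y_M)\le3\ell .$$

Sum over the $T$ blocks and divide by $\gamma/4$. We find a value of $t$, fixed from now on, for which
$$\mathbb E\sum_be_b\le\frac{4p\varepsilon}\gamma+\frac{384\,\ell}{\gamma^2T}+2\alpha\le\frac{4p\varepsilon}\gamma+3\alpha .\tag3$$

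**Step 2. Build an encoder for a finite list of contexts.**

Fix the blocks and times. Let $\mathbf x$ be a list of $N$ independent copies of $(x,y)$, with corresponding values $w_1,\dots,w_N$ of $w$. For each $b$, apply Lemma C.2 with $\zeta=\alpha/T$ to the $KN$ measures $Q_{b,z,w_i}$. This gives a pooled encoder $S_b$ supported on $C_b$ and an envelope $\bar Q_b$. The width $m_0$ of $S_b$ is polynomial in $K/(\gamma\delta)$. Put
$$S=(S_1,\dots,S_T),\qquad\bar Q(x_A\mid S)=\prod_b\bar Q_b(x_{A_b}\mid S_b).$$

Define a *planted* law $P^*$ as follows. Draw $\mathbf x$ and a uniform index $J\in[N]$. Then draw $(x,y,Y_1,\dots,Y_T)$ conditionally on $w=w_J$. This last tuple still has its original marginal law.

Given $\mathbf x$, use Lemma C.2 with $V_b=(x_{A_{-b}},Y_b,J)$ and index $(Y_b,J)$. Since $Y_b$ determines $y$, the law of $x_{A_b}$ given $(V_b,\mathbf x)$ is the numerator in the definition of $e_b$. Hence
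$$\mathbb E^*\log\frac{P^*(x_{A_b}\mid V_b,S_b,\mathbf x)}{\bar Q_b(x_{A_b}\mid S_b)}\le e_b+\frac{2\alpha}T .$$
Given $\mathbf x$, the pair $(V_b,S_b)$ determines $(x_{A_1},\dots,x_{A_{b-1}},S,J)$. Conditioning reduces entropy, so the chain rule yields
$$\Gamma:=\mathbb E^*\log\frac{P^*(x_A\mid S,J,\mathbf x)}{\bar Q(x_A\mid S)}\le\sum_be_b+2\alpha .\tag4$$
This quantity is a sum of two nonnegative terms:
$$\Gamma=I^*(x_A;J\mid S,\mathbf x)+\mathbb E^*\log\frac{P^*(x_A\mid S,\mathbf x)}{\bar Q(x_A\mid S)} .\tag5$$

**Step 3. Pass from the list to a fresh context.**

Keep the masks fixed. Let
$$\rho(a,w)=\frac{P(a,w)}{P(a)P(w)},\qquad\varepsilon_1=I(x_{M_0};x_{M_0^c}\mid Y_0)+3\alpha,$$
where $a$ is a value of $x_A$. Define
$$g_z(w)=\frac{P(Y_0=z\mid w)}{\max\{P(Y_0=z),1/\Lambda\}},\qquad\mathcal G=\operatorname{conv}\{\alpha+(1-\alpha)g_z:z\in[K]\}.$$
Every $g\in\mathcal G$ takes values in $[1/\Lambda,\Lambda]$ and has $\mathbb Eg(w)\le1$.

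Let $g^a\in\mathcal G$ have mixture weights $P(Y_0=z\mid x_A=a)$. The log-sum inequality gives
$$\mathbb E\log\frac{\rho(x_A,w)}{g^{x_A}(w)}\le\log\frac1{1-\alpha}+I(x_A;w\mid Y_0)+\sum_zP(Y_0=z)\log^+\frac1{\Lambda P(Y_0=z)}\le\varepsilon_1 .\tag6$$
For the last inequality, the first term is at most $2\alpha$ and the sum is at most $K/\Lambda=\alpha$.

Let $\xi=\log(\rho/g^{x_A})$. Since $\mathbb Ee^{-\xi}\le1$, the nonnegative variable $\xi-1+e^{-\xi}$ has mean at most $\varepsilon_1$. It exceeds $2\log\Lambda$ whenever $\rho>e\Lambda^3$. Thus
$$P\big(\rho(x_A,w)>e\Lambda^3\big)\le\frac{\varepsilon_1}{2\log\Lambda}.\tag7$$

In unstarred expectations, let $\mathbf x$ be independent of $(x,y)$. We claim that
$$\mathbb E\sup_{g\in\mathcal G}\Big[\frac1N\sum_i\rho(x_A,w_i)\log g(w_i)-\mathbb E\big(\log g(w)\mid x_A\big)\Big]\le\varepsilon_1+\alpha .\tag8$$
Given $x_A$, the bracket is an empirical average minus its mean. Split $\rho$ according to whether it exceeds $e\Lambda^3$. By (7) and $|\log g|\le\log\Lambda$, the large part contributes at most $\varepsilon_1$. In the small part, each summand is an $e\Lambda^4$-Lipschitz function of $g(w_i)$. Symmetrization, contraction and the maximal inequality over the $K$ vertices of $\mathcal G$ bound its contribution by $2e\Lambda^5\sqrt{2\ell/N}\le\alpha$. This proves (8).

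For each $(\mathbf x,s)$, choose $\hat g\in\mathcal G$ maximizing $\mathbb E^*[\log g(w_J)\mid\mathbf x,S=s]$. Choose it arbitrarily if that event is null. Because $\mathcal G$ is convex, first-order optimality gives
$$\mathbb E^*\big[g(w_J)/\hat g(w_J)\mid\mathbf x,S\big]\le1\qquad\text{for all }g\in\mathcal G .$$
Apply Donsker–Varadhan to the laws of $J$ given $(\mathbf x,x_A)$ and given $(\mathbf x,S)$. Together with (5), this shows that
$$\mathbb E^*\log\frac{g^{x_A}(w_J)}{\hat g(w_J)}\le I^*(x_A;J\mid S,\mathbf x)\le\Gamma .$$
By (6), it follows that $\mathbb E^*\log\hat g(w_J)\ge I(x_A;w)-\varepsilon_1-\Gamma$.

On the other hand, $P^*(\mathbf x,J=i,x_A=a)=P(\mathbf x)P(a)\rho(a,w_i)/N$. So (8) gives
$$\mathbb E^*\log\hat g(w_J)\le\mathbb E\log\hat g(w)+\varepsilon_1+\alpha\le I(S;w\mid\mathbf x)+\varepsilon_1+\alpha .$$
The second inequality holds because $\hat g$ depends only on $(\mathbf x,S)$ and has mean at most one under the marginal law of $w$.

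Combining the two bounds gives $I(x_A;w\mid S,\mathbf x)\le\Gamma+2\varepsilon_1+\alpha$. Now average over the masks, using (3), (4), $B\subseteq W$ and $2\gamma+4p=2$:
$$\mathbb E\,I(x_A;x_B,y\mid S,\mathbf x)\le\frac{2\varepsilon}\gamma+12\alpha .\tag9$$

**Step 4. Remove the dependence on the masks.**

Fix only the blocks. Let $\Phi_b=\mathbb E_\tau I(x_{A_b};x_{A_b^c},y)$ and $R=\lceil3\ell T/\alpha\rceil$. Start with an empty encoder $U_b$. Append to it any pooled encoder $S'$ of width $m_0$, supported on $C_b$, for which
$$\mathbb E_\tau\,I\big(S'(x_{A_b});x_{A_b^c},y\mid U_b(x_{A_b})\big)>\Phi_b/R,$$
and repeat. Each addition raises $\mathbb E_\tau I(U_b;x_{A_b^c},y)$ by more than $\Phi_b/R$, and this quantity never exceeds $\Phi_b$. The process therefore stops within $R$ additions.

The weights of $S_b$ are determined by $\mathbf x$, $M_b$ and $W_{-b}$. They depend only on times *outside* $C_b$. The set $A_b$ depends only on times *inside* $C_b$. We may thus condition on the weights and apply the stopping condition to $S'=S_b$.

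Put $U=(U_1,\dots,U_T)$. For fixed masks and $\mathbf x$, the chain rule gives
$$I(x_A;x_B,y\mid U)\le I(x_A;x_B,y\mid S)+\sum_bI(S_b;x_{A_b^c},y\mid U_b).$$
Here we used that $x_B$ and the outputs of all other blocks are functions of $x_{A_b^c}$. By (1), the sum has mean at most $3\ell T/R\le\alpha$.

By (9), some choice of blocks now gives an encoder $U$ with error at most $2\varepsilon/\gamma+13\alpha$. It depends on neither the times nor $\mathbf x$. Its width is at most $TRm_0\le(K/(\gamma\delta))^C$. ∎

### A.3 Proof of Theorem 8

Let $i(s,t)$ be the mean information between disjoint random views of $x$ with rates $s$ and $t$. We first show that slightly smaller views share almost as much information.

Put $\ell=\log K\ge\varepsilon$ and $q=(1-\kappa)/2\ge1/4$. Let $h(s)$ be the mean entropy of a rate-$s$ random subset of $x^\circ$. With $D_s\subseteq M^c$ as in Step 1, let
$$h_F(s)=\mathbb E\,H(x^\circ_{D_s}\mid F(x_M)),\qquad\chi(s)=h(s)-h_F(s)\in[0,\ell].$$
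Both $h$ and $h_F$ are concave. The erasures are independent, so $2h(q)-h(2q)=i(\frac12,\frac12)\le2\ell$.

Let $a=\kappa/4$, so that $q+a\le\min\{1/2,3q/2\}$. For $s\in[q/2,q]$,
$$h_F'(s)\ge\frac{h_F(q+a)-h_F(q)}a\ge h'(3q/2)-\frac\ell a .$$
Concavity also gives
$$\tfrac q2\big(h'(q/2)-h'(3q/2)\big)\le h(q/2)+h(3q/2)-h(2q)\le2h(q)-h(2q)\le2\ell .$$
Hence $\chi'(s)\le16\ell+4\ell/\kappa\le12\ell/\kappa$ on $[q/2,q]$.

Take $p\in[1/4,1/2)$ and $\gamma=1-2p$. Since $i(\frac12,\frac12)\le\varepsilon+\chi(q)$ and $i(\frac12,p)\ge\chi(2pq)$,
$$i(\tfrac12,\tfrac12)-i(\tfrac12,p)\le\varepsilon+6\gamma\ell/\kappa .$$
For $A\subseteq M$ and $B\subseteq M^c$ we have $I(x_M;x_B\mid x_A)\le I(x_M;x_{M^c}\mid x_A)$. By the symmetry of $i$, the same bound therefore holds for $i(\frac12,p)-i(p,p)$.

Take $S$ from Theorem 6 at rate $p$ with $\delta=\varepsilon$. Draw a set $E$ containing each coordinate with probability $2p$, and set the token embeddings of $S$ outside $E$ to zero. The pair $(M\cap E,M^c\cap E)$ has the law of $(A,B)$. Averaged over $E$, the resulting encoder has $\mathrm{gap}_{1/2}$ at most
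$$i(\tfrac12,\tfrac12)-i(p,p)+\mathrm{gap}_p(S)\le3\varepsilon+\frac{12\gamma\ell}\kappa+\frac{2\varepsilon}\gamma .$$
Choose $\gamma=\frac12\sqrt{\varepsilon\kappa/\ell}$ and then the best $E$. ∎

### A.4 Proof of Theorem 9

Use the objects of Steps 2 and 3, and define
$$Q(a)=P^*\big(S=S(a)\mid\mathbf x\big)\,\bar Q\big(a\mid S(a)\big).$$
By Lemma C.2, $\prod_b\bar Q_b$ agrees with a product measure on each cell of $S$. So $Q$ has the required form.

Let $P^*_{\mathbf x}(a)=P(a)\,N^{-1}\sum_i\rho(a,w_i)$ be the planted law of $x_A$ given $\mathbf x$. By (5), $\mathbb E_{\mathbf x}\mathrm{KL}(P^*_{\mathbf x}\|Q)\le\Gamma$. Splitting $\rho$ at $e\Lambda^3$, a variance bound and (7) give
$$\mathbb E_{\mathbf x}\mathrm{TV}\big(P^*_{\mathbf x},\mathrm{Law}(x_A)\big)\le\tfrac12\sqrt{e\Lambda^3/N}+P(\rho>e\Lambda^3)\le\alpha+\varepsilon_1 .$$

Put $\Delta=2\varepsilon/\gamma+\delta$. By (3), (4) and Pinsker's inequality, the mean distance between $\mathrm{Law}(x_A)$ and $Q$ is at most $\sqrt{\Delta/2}+\Delta/2$. This is at most $2\sqrt\Delta$ if $\Delta\le1$, and otherwise the claim is trivial. For each $A$, fix the best value of the remaining randomness. ∎

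### A.5 Proof of Theorem 10

Let $G(S)=\mathbb E[I(x_A;x_B)-I(S(x_A);S(x_B))]$. The chain rule and the symmetry of the views give
$$\mathrm{gap}_p(S)\le G(S)\le2\,\mathrm{gap}_p(S).$$

Fix $(A,B)$. Let $\omega$ be the supremum over pooled encoders of width $m$ of the total variation distance between the empirical and true laws of $(S(x_A),S(x_B))$. By Lemma C.3 and the assumption on $n$, we have $\mathbb E\omega\le c\delta^2/m$, with $c$ as small as we wish.

Two laws on at most $4^m$ points at distance at most $\omega$ have entropies within $2m\omega+2\sqrt\omega$, by Fano's inequality under an optimal coupling. Hence
$$\sup_S|\hat I-I|\le6(m\omega+\sqrt\omega),$$
and the right side has mean at most $\delta/2$. Averaging over masks gives $\mathbb EG(\hat S)\le\min_SG(S)+\delta$. Theorem 6 completes the proof. ∎

### A.6 Proof of Proposition 11

All tokens here are signs, so each pooled output is a halfspace once the mask is fixed.

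**Part 1.** Take $K$ groups of $s=\lceil24\log K\rceil$ coordinates. Let $x^\circ$ be uniform, and obtain $x$ by setting a uniformly chosen group $z$ to all ones. The coordinates are independent given $z$, so $\varepsilon=0$.

In a view of rate $1/4$, another group shows no minus sign with probability $(7/8)^s\le K^{-3}$. Each view thus determines $z$ with error at most $K^{-2}$, and $\mathbb E\,I(x_A;x_B)=\log K-o(1)$.

Fix $A$ and one halfspace. Let $Z_g$ be the contribution of group $g$ under $x^\circ$, and order the groups so that the standard deviations $\sigma_g$ decrease. Overwriting group $g$ can change the output only if $\sigma_g>0$ and $\sum_{g'\ne g}Z_{g'}$ lies within $\sqrt s\,\sigma_g$ of the threshold.

For $g'<g$, Paley–Zygmund gives $P(|Z_{g'}|\ge\sigma_g/2)\ge3/16$. Condition on the absolute values of these independent symmetric variables and apply Erdős's inequality. The probability of a change is at most $C\sqrt{s/g}$.

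Averaging over $g$ and summing over the outputs gives
$$\pi:=P\big(S(x_A)\ne S(x_A^\circ)\big)\le Cm\sqrt{s/K}.$$
Since $x^\circ$ is independent of $z$, we have $I(S(x_A);x_B)\le I(S(x_A);z)\le\log2+\pi\log K$. The claim follows.

**Part 2.** Let $x$ be uniform subject to $\prod_jx_j=1$. The parity of $x_M$ has gap zero. If $M$ and $M^c$ are nonempty, then $x_M$ is uniform and the halves share $\log2$ nats.

A halfspace on $|M|$ signs has total influence at most $\sqrt{|M|}$. Flipping a random coordinate therefore changes $S$ with probability at most $m/\sqrt{|M|}$, while it always changes the parity. So the laws of $S$ given the two parities are at distance $o(1)$ for typical $M$, and $\mathbb E\,I(S;x_{M^c})\to0$.

**Part 3.** For each half and each $z\in\{0,1\}$, draw a list of $n_0=\lceil2^{d/10}\rceil$ independent uniform strings. To generate $x$, draw a uniform bit $z$, then pick the two halves independently from their lists.

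A view agrees with some string of the wrong list with probability at most $n_0(3/4)^{d/2}\to0$. Hence $\mathbb E\,I(x_A;x_B)\to\log2$.

All but at most $n$ strings in each list are unseen by the learner, and so are independent of its encoder. Given either value of $z$, the law of its output is within expected distance $n/n_0+\sqrt{2^m/n_0}$ of its law on uniform input. Its information about $z$, and hence about $x_B$, tends to zero. For pooled encoders, Lemma C.3 applied to each list gives the same conclusion uniformly over the class. ∎

## Appendix B. Omitted Proofs for Section 4

**Proof of Corollary 12.** Since $S$ is a function of $x_A$,
$$I(x_A;y\mid S)\le I(x_A;x_B\mid S)+I(x_A;y\mid x_B,S)\le I(x_A;x_B\mid S)+I(x_A;y\mid x_B).\qquad∎$$

**Proof of Theorem 13.** Apply Theorem A.1 to $(Y_M,y)$, which takes at most $KL$ values and determines $y$. ∎

## Appendix C. Useful Lemmas

We use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ and standard empirical process inequalities (Boucheron et al., 2013). We also use the inequality of Erdős (1945): if $n$ coefficients of a sum of independent uniform signs have magnitude at least $a$, the sum lies in any interval of length $a$ with probability at most $C/\sqrt{n+1}$.

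**Lemma C.1 (Entropy of Random Subsets).** Fix a set $D_*\subseteq[d]$ and a variable $Y$. Put each element of $D_*$ independently in $D$ with probability $s$, in $E$ with probability $a$, or in neither. Then $h(s)=\mathbb E\,H(x_D\mid Y)$ is concave, and
$$\mathbb E\,\mathrm{TC}(x_E\mid Y,x_D)\le a\big(h'(s)-h'(s+a)\big).$$
Both conclusions survive averaging over $(D_*,Y)$ and linear rescaling of the parameter.

*Proof.* Differentiating the polynomial $h$ gives $h'(s)=\sum_{j\in D_*}\mathbb E\,H(x_j\mid Y,x_{D\setminus\{j\}})$, which is nonincreasing in $s$. The mean total correlation equals $ah'(s)-[h(s+a)-h(s)]$. The bracket is at least $ah'(s+a)$. ∎

**Lemma C.2 (Finite Families of Product Measures).** Let $Q_1,\dots,Q_n$ be product measures with positive marginals on a set of coordinates, and let $\zeta\in(0,1/2]$. Put $k_0=\lceil\zeta^{-1}\log(n/\zeta)\rceil$. There is a pooled encoder $S$ on these coordinates, of width $n^2(k_0+1)$, with the following properties for every subset $E$ of them.

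Let $\bar Q(x_E)=\max_lQ_l(x_E)$, and let $\bar Q(\cdot\mid S)$ be its normalization on a cell of $S$. Then $S(x_E)$ determines an index attaining the maximum. Moreover, for any joint law $P$ of $(x_E,V)$ and any index $Z=Z(V)\in[n]$,
$$\mathbb E\log\frac{P(x_E\mid V,S)}{\bar Q(x_E\mid S)}\le\mathbb E\log\frac{P(x_E\mid V)}{Q_Z(x_E)}+2\zeta .$$

*Proof.* Let $S$ consist of the bits
$$\mathbb I\Big\{\sum_{j\in E}\log\frac{Q_{l,j}(x_j)}{Q_{l',j}(x_j)}\ge-k\zeta\Big\},\qquad l,l'\in[n],\quad0\le k\le k_0 .$$
They reveal whether $\log(Q_l/\bar Q)\ge-k\zeta$. The case $k=0$ identifies a maximizer.

Let $k_l$ count the $k\in[k_0]$ for which $\log(Q_l/\bar Q)<-k\zeta$, and put $\tilde Q_l=e^{-k_l\zeta}\bar Q$. Then
$$Q_l\le\tilde Q_l\le e^\zeta Q_l+(\zeta/n)\bar Q .$$
Since $\bar Q$ has mass at most $n$, the mass of $\tilde Q_l$ is at most $e^\zeta+\zeta\le e^{2\zeta}$. Also $k_l$ is a function of $S$, so $\tilde Q_l(\cdot\mid S)=\bar Q(\cdot\mid S)$. Therefore
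$$\mathbb E\log\frac{P(x_E\mid V)}{Q_Z(x_E)}\ge\mathbb E\log\frac{P(S\mid V)}{\tilde Q_Z(S)}+\mathbb E\log\frac{P(x_E\mid V,S)}{\bar Q(x_E\mid S)} .$$
The first term on the right is at least $-2\zeta$ by the log-sum inequality. ∎

**Lemma C.3 (Uniform Convergence).** Fix $v\in\{1,2\}$ masks and take $n$ independent samples. Consider the total variation distance between the empirical and true joint laws of the $v$ codes. Its expected supremum over pooled encoders of width $m$ is at most
$$C\sqrt{\frac{m\,d_\Omega\log(2m)+2^{vm}}n}.$$

*Proof.* Consider the events that the codes lie in a given subset of $\{0,1\}^{vm}$. Each output is an affine halfspace in $\mathbb R^{d_\Omega}$. If these events shatter $V>d_\Omega$ points, Sauer's lemma gives
$$2^V\le\Big(\frac{2eV}{d_\Omega+1}\Big)^{m(d_\Omega+1)}\,2^{2^{vm}} .$$
So their VC dimension is at most $C(m\,d_\Omega\log(2m)+2^{vm})$. A class of VC dimension $V$ has expected uniform deviation at most $C\sqrt{V/n}$. ∎
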